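# Cover Inequalities for Nonmonotone Network Response Constraints: An Approximation Scheme for Apex-Minor-Free Interaction Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg, Leyffer and Safro model the response to an epidemic or cyber attack by an integer program with one nonmonotone quadratic constraint per node. They give a sufficient condition for a cover inequality to be valid for one such constraint. We study the valid cover inequalities of all the constraints together. They define a relaxation, the cover formulation, whose binary points still respect every bound on infection probability.

Our main result holds for polynomial node constraints of any degree and with coefficients of any sign. It assumes that the interaction graph, which records network edges and products of variables, excludes a fixed apex minor. This includes planar graphs and graphs of bounded treewidth. For each fixed $\epsilon>0$ we construct one polynomial-size linear program that approximates the cover formulation within $1+\epsilon$ for all nonnegative node and edge utilities. We also obtain a polynomial-time approximation scheme. Unless P = NP, no other minor-closed class admits such a scheme for general polynomial constraints, and the original quadratic program on $n$ nodes cannot be approximated within $n/2$ even at treewidth six. For a single constraint of the original model, we give an exact linear-time test for covers and lift every minimal cover to a facet in polynomial time.

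**Keywords:** Cover inequalities, extended formulations, treewidth, approximation schemes, network response.

## 1 Introduction and Background

An operator whose network is being infected must decide which nodes can safely stay open. Closing a node protects its neighbors but forfeits the value of its links. Goldberg, Leyffer and Safro [15] maximize the value of the open links while limiting the probability that each open node becomes infected. To allow dependent infection events, they estimate this probability by Hunter's bound [17]. The resulting constraints are not monotone: closing a node can make a feasible response infeasible.

The main results of [15], Propositions 4 and 5 there, give sufficient conditions for cover and extended cover inequalities to be valid despite this difficulty. They treat one constraint at a time and carry no guarantee on the resulting bound. We strengthen them in two steps.

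First, we settle validity for one constraint exactly and obtain facets (Propositions 4 and 5 below). Second, we treat all covers of all constraints at once. Our main result, Theorem 8, approximates their integer hull within $1+\epsilon$ in every nonnegative direction, provided the interaction graph excludes a fixed apex minor. For the model of [15], it yields a response that meets every probability bound and has at least $1/(1+\epsilon)$ times the optimal utility of the quadratic program. With dependent events, this response need not satisfy the quadratic constraints themselves. Proposition 2 shows that requiring this would make the problem inapproximable.

### 1.1 Cover Inequalities for Nonlinear Constraints

Covers originate in the study of linear knapsack constraints [5]. Sequential lifting [19] turns them into facets, and Zemel [22] computes the lifting coefficients by dynamic programming. Balas and Mazzola [7] linearize polynomial constraints by covers that also involve complemented variables. Atamtürk and Narayanan [3] extend and lift covers for nondecreasing submodular constraints. Our single-constraint results adapt the methods of [19, 22] to the nonmonotone constraints of [15].

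### 1.2 Approximate Formulations for Several Constraints

Bienstock [8] gives a polynomial-size, objective-independent linear program with gap $1+\epsilon$ for one knapsack constraint. Pritchard [20] extends it to a fixed number of constraints. Grandoni and Zenklusen [16] give approximation schemes for independence systems with a fixed number of linear budgets. Ahmadian and Friggstad [1] allow many capacity constraints, with each variable in two of them, on any proper minor-closed class. In all these works the budgets are linear with nonnegative coefficients. Bienstock and Muñoz [9] allow polynomial constraints on networks of bounded treewidth, but their solutions may violate the constraints slightly. To our knowledge, no published scheme handles the cover formulation of a system of nonlinear, nonmonotone constraints.

The schemes for linear budgets guess a few large items and discard part of the solution to pay for rounding. A general polynomial has no useful notion of a large item, because its terms can cancel. Our main new tool, Lemma 6, works instead with connected sets of variables whose complementation lowers the polynomial. We combine it with known techniques:

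- piercing of subtrees [21] and closure under lowest common ancestors [13];
- variable elimination [10] and linear programs over tree decompositions [18];
- Baker's shifting [4], together with orientations of small out-degree as in [12].

## 2 Preliminary Analysis and Models

Let $G=(V,E)$ be a network with $n\ge2$ nodes. Write $N(i)$ for the neighbors of $i$, and let $N[i]=N(i)\cup\{i\}$. We identify sets with their characteristic vectors. All data are rational.

### 2.1 The Quadratic Response Model

For $j\in N(i)$, let $A_{ij}$ be the event that $j$, if open, infects $i$. Put $q_{ij}=P(A_{ij})$ and $r_{ijk}=P(A_{ij}\cap A_{ik})$. Let $\mathcal T_i$ be a maximum spanning tree on $N(i)$ for the weights $r_{ijk}$, and define

$$
f_i(x)=\sum_{j\in N(i)}q_{ij}x_j-\sum_{\{j,k\}\in\mathcal T_i}r_{ijk}x_jx_k .
$$

Hunter's bound gives $P(\bigcup_{j\in Y}A_{ij})\le f_i(Y)$ for every $Y\subseteq N(i)$. Given utilities $W\ge0$, thresholds $T_i\in[0,1]$ and $M_i=\sum_jq_{ij}$, the quadratic model of [15] is

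$$
\max\Big\{\sum_{\{i,j\}\in E}W_{ij}x_ix_j\ :\ M_ix_i+f_i(x)\le M_i+T_i\ \ (i\in V),\ \ x\in\{0,1\}^V\Big\}. \tag{1}
$$

Constraint $i$ is vacuous when $x_i=0$ and reads $f_i(x)\le T_i$ when $x_i=1$.

### 2.2 The Cover Formulation

More generally, let each node $i$ carry a constraint

$$
g_i(x)\le b_i, \tag{2}
$$

where $g_i$ is any multilinear polynomial in the variables of $N[i]$, given by its monomials. We assume $g_i(0)\le b_i$.

**Definition 1.** A set $S\subseteq N[i]$ is a *cover* of constraint $i$ if

$$
\sum_{j\in S}x_j\le |S|-1 \tag{3}
$$

holds for all binary points satisfying that constraint. The *cover formulation* $\mathcal C$ is the family of sets $X\subseteq V$ that satisfy (3) for all covers of all constraints.

A *witness* for $X$ at $i$ is a vector $y\in\{0,1\}^{N[i]}$ that equals 1 on $X\cap N[i]$ and has $g_i(y)\le b_i$. Thus $X\in\mathcal C$ exactly when $X$ has a witness at every node. Witnesses at different nodes need not agree.

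**Proposition 1.** *For the constraints of (1), every feasible solution belongs to $\mathcal C$. In every $X\in\mathcal C$, each open node $i$ is infected with probability at most $T_i$.*

*Proof.* A feasible solution is its own witness. Now let $i\in X\in\mathcal C$, and let $Y\subseteq N(i)$ be the neighbors selected by a witness at $i$. Then

$$
P\Big(\bigcup_{j\in X\cap N(i)}A_{ij}\Big)\le P\Big(\bigcup_{j\in Y}A_{ij}\Big)\le f_i(Y)\le T_i. \qquad\square
$$

So $\mathcal C$ offers the same protection as (1) and at least the same utility. The same argument applies to higher-order upper bounds in place of $f_i$.

The *interaction graph* $\bar G=(V,\bar E)$ is obtained from $G$ by joining any two variables that share a monomial of some $g_i$. For (1), this adds the tree edges with $r_{ijk}>0$.

**Proposition 2.** *It is NP-hard to approximate (1) within a factor $n/2$, even if $\bar G$ has treewidth at most six and $W$ is binary. On such instances the optimum over $\mathcal C$ can exceed that of (1) by a factor greater than $n/2$.*

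The proof is in Appendix A. The cover formulation also needs a restriction on $\bar G$. An *apex graph* is a graph that can be made planar by deleting one node.

**Proposition 3.** *For general quadratic constraints (2) whose interaction graph is an apex graph, it is NP-hard to decide whether some member of $\mathcal C$ has positive utility.*

The proof is in Appendix B.

### 2.3 Layerings

For an integer $\lambda\ge1$, a *$\lambda$-layering* of a graph partitions its nodes into a sequence of layers such that:

- every edge lies within a layer or joins consecutive layers;
- for every $t\ge1$, any $t$ consecutive layers induce a graph of treewidth at most $\lambda t$.

A graph of treewidth at most $\lambda$ has such a layering with one layer. Demaine and Hajiaghayi [11] prove that graphs of radius $t$ excluding a fixed apex minor have treewidth $O(t)$. Contracting the earlier layers to one node then shows that breadth-first search in each component of such a graph gives a $\lambda$-layering, where $\lambda$ depends only on the excluded minor. Planar graphs are an example, since $K_5$ is an apex graph.

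## 3 Computational Techniques

Sections 3.1 and 3.2 concern one constraint of (1). Sections 3.3 and 3.4 prove the main theorem for general constraints (2).

### 3.1 An Exact Test for Cover Inequalities

Every cover of constraint $i$ of (1) has the form $C\cup\{i\}$ with $C\subseteq N(i)$. Proposition 4 of [15] certifies such a cover when $f_i(C)>T_i$ and

$$
\sum_{k\in C:\ \{j,k\}\in\mathcal T_i}r_{ijk}\le\frac{f_i(C)-T_i}{|N(i)\setminus C|}\qquad\text{for all }j\in N(i)\setminus C. \tag{4}
$$

**Proposition 4.** *(a) The set $C\cup\{i\}$ is a cover if and only if $\min\{f_i(Y):C\subseteq Y\subseteq N(i)\}>T_i$. This can be decided with $O(|N[i]|)$ arithmetic operations.*

*(b) If $r_{ijk}=q_{ij}q_{ik}$ on $\mathcal T_i$ and $T_i<1$, then $C\cup\{i\}$ is a cover if and only if $f_i(C)>T_i$. When these assumptions hold at every node, $\mathcal C$ is the feasible set of (1).*

*Proof.* (a) The criterion restates Definition 1. Root $\mathcal T_i$, and let $F_j^0,F_j^1$ be the least contributions of the subtree at $j$ when $j\notin Y$ and $j\in Y$, respectively. With sums over the children $k$ of $j$,

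$$
F_j^0=\sum_k\min\{F_k^0,F_k^1\},\qquad F_j^1=q_{ij}+\sum_k\min\{F_k^0,F_k^1-r_{ijk}\}, \tag{5}
$$

except that $F_j^0=\infty$ for $j\in C$. The minimum is the smaller value at the root.

(b) It suffices to show that $f_i(Y\cup\{j\})<1$ implies $f_i(Y)\le f_i(Y\cup\{j\})$ for $j\notin Y$. Let $\theta$ be the sum of $q_{ik}$ over the tree neighbors $k$ of $j$ in $Y$. Then $f_i(Y\cup\{j\})=f_i(Y)+q_{ij}(1-\theta)$, so we must exclude $\theta>1$.

These neighbors lie in distinct components of $\mathcal T_i[Y]$. Root the components, choosing these neighbors as roots. Each nonroot $k$ with parent $p$ contributes $q_{ik}-r_{ikp}\ge0$, so $f_i(Y)\ge\theta$. If $\theta>1$, then $f_i(Y\cup\{j\})\ge\theta+q_{ij}(1-\theta)\ge1$, a contradiction. $\square$

**Example 1.** Let $\mathcal T_i$ be the path $1,2,3$, with independent events of probability $1/2$ and $T_i=3/5$. For $C=\{1,3\}$, condition (4) would require $1/2\le2/5$. Nevertheless $C\cup\{i\}$ is a minimal cover, and it defines a facet by Proposition 5 below.

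### 3.2 Extended and Lifted Cover Inequalities

Proposition 5 of [15] enlarges a set $C$ certified by (4) by a set $D$. It requires that, for each $j\in D$, the value $q_{ij}$ minus the weights of the tree edges from $j$ into $C\cup D$ be at least $\max_{k\in C}q_{ik}$. It concludes that at most $|C|-1$ nodes of $C\cup D$ can be open together with $i$. For dependent events this conclusion can fail.

**Example 2.** Let $i$ have neighbors $1,\dots,5$, with events of probability $1/4$. Let the first three events be pairwise disjoint and the last three identical. The path $1,2,3,4,5$ is a maximum spanning tree. Take $T_i=1/4$, and let all other nodes face no risk. Then $C=\{1,2\}$ and $D=\{3,5\}$ meet the conditions. But $\{i,3,4,5\}$ is feasible, because $f_i(\{3,4,5\})=1/4$.

The exact right-hand side can be computed instead. For nonzero $\pi\in\mathbb Z_+^{N(i)}$, put $\Pi=\pi(N(i))$ and $\rho=\max\{\pi(Y):f_i(Y)\le T_i\}$, and consider

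$$
(\Pi-\rho)x_i+\sum_{j\in N(i)}\pi_jx_j\le\Pi. \tag{6}
$$

Let $P_i\subseteq\mathbb R^{N[i]}$ be the convex hull of the binary points satisfying constraint $i$.

**Proposition 5.** *(a) Inequality (6) is valid for $P_i$, and its coefficient of $x_i$ is the largest possible. It can be computed with $O(|N(i)|\Pi^2)$ arithmetic operations.*

*(b) Let $C\cup\{i\}$ be a minimal cover, and start with $\pi$ equal to the characteristic vector of $C$. Visit the nodes $j\in N(i)\setminus C$ with $q_{ij}\le T_i$ in any order, setting*

$$
\pi_j\leftarrow |C|-1-\max\{\pi(Y):j\in Y,\ f_i(Y)\le T_i\}.
$$

*This takes polynomial time. Initially and after every step, (6) defines a facet of $P_i$.*

*Proof.* (a) For $x_i=0$ the inequality is trivial, and for $x_i=1$ it says $\pi^Tx\le\rho$. To compute $\rho$, index the entries of (5) also by the $\pi$-value selected in the subtree. Merge the children one at a time by min-plus convolution, at a cost of $O(\Pi^2)$ each. A node can be forced into $Y$ as before.

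(b) We show by induction that $\rho=|C|-1$, and that this maximum is attained by $|J|$ sets whose restrictions to $J=\operatorname{supp}\pi$ are affinely independent. Initially, minimality gives for each $k\in C$ a set $Y$ with $f_i(Y)\le T_i$ and $Y\cap C=C\setminus\{k\}$.

Each step assigns a coefficient in $[0,|C|-1]$ and preserves $\rho$. With (a), this bounds the running time. If the coefficient of $j$ is zero, nothing changes. If it is positive, no earlier optimal set contains $j$, while the maximizer in the update is a new optimal set containing $j$. This completes the induction.

With $x_i=1$, these sets give $|J|$ tight points of (6). With $x_i=0$, the sets $J$ and $J\cup\{k\}$ for $k\in N(i)\setminus J$ are tight. Together these are $|N[i]|$ affinely independent points. Finally, $P_i$ is full-dimensional because it contains zero and all unit vectors. $\square$

### 3.3 Creating Slack in a Polynomial Constraint

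For a polynomial $g$ and a partial binary assignment $\sigma$, let $\mu(\sigma)$ be the minimum of $g$ over the binary extensions of $\sigma$. We shall round the excess $g(y)-\mu(\sigma)$, so we need slack that is at least an inverse polynomial fraction of this excess. The next lemma provides it while rarely changing any given coordinate.

**Lemma 6.** *Let $g$ be a polynomial in binary variables indexed by $N$, where $|N|\le n$. Let $H$ be a graph on $N$ in which each monomial is a clique, and suppose $H$ has a tree decomposition with bags of size at most $w$. Let $y\in\{0,1\}^N$ satisfy $g(y)\le b$, and let $m\ge1$ be an integer. Then there are $y^1,\dots,y^m\in\{0,1\}^N$ such that:*

*(i) each coordinate differs from that of $y$ in at most $2w$ of these vectors;*

*(ii) each $y^a$ has a restriction $\sigma^a$ to at most $4wm$ coordinates with*

$$
g(y^a)-\mu(\sigma^a)\le n\,\big(b-g(y^a)\big). \tag{7}
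$$

*Proof.* For $D\subseteq N$, let $y\oplus D$ be $y$ with the coordinates in $D$ complemented. Define the saving $\Delta(D)=g(y)-g(y\oplus D)$. If $D,D'$ are disjoint and no edge joins them, then no monomial meets both, and so

$$
\Delta(D\cup D')=\Delta(D)+\Delta(D'). \tag{8}
$$

Let $\gamma$ be the largest positive number for which there are pairwise disjoint connected sets $D_1,\dots,D_m$, each saving at least $\gamma$. If there is no such number, put $\gamma=0$. In either case, no $m$ pairwise disjoint connected sets all save more than $\gamma$.

*A small separator.* Root the decomposition. For each connected set saving more than $\gamma$, the bags that meet it form a subtree. No $m$ of these subtrees are pairwise disjoint. Repeatedly choose a remaining subtree whose top bag is deepest, mark that bag, and discard all subtrees containing it. The chosen subtrees are pairwise disjoint, so at most $m-1$ bags are marked.

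If $\gamma>0$, also mark one bag meeting each $D_a$. Then close the marked set under lowest common ancestors, which at most doubles its size. Let $L$ be the union of the marked bags, so that $|L|\le4wm$.

Every connected set avoiding $L$ saves at most $\gamma$. Applying (8) to components gives

$$
\Delta(D)\le n\gamma\qquad\text{for all }D\subseteq N\setminus L. \tag{9}
$$

Each component of the unmarked part of the tree is adjacent to at most one marked bag above it. It is also adjacent to at most one below it, since the lowest common ancestor of two such bags would lie in the component. The bags meeting a component of $H-L$ all lie in one unmarked component, and its neighbors in $L$ must occur in the adjacent marked bags. Hence every component of $H-L$ has at most $2w$ neighbors in $L$.

*The vectors.* If $\gamma=0$, take $y^a=y$ and $\sigma^a=y|_L$. By (9), the left side of (7) is zero, and we are done.

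Suppose $\gamma>0$. Put $L_a=L\setminus D_a$, and let $U_a$ be the component of $H-L_a$ containing $D_a$. Choose $D_a'\subseteq U_a$ with maximum saving. Set $y^a=y\oplus D_a'$ and $\sigma^a=y|_{L_a}=y^a|_{L_a}$. Then

$$
b-g(y^a)\ge\Delta(D_a')\ge\Delta(D_a)\ge\gamma .
$$

Every extension of $\sigma^a$ is $y\oplus D$ for some $D\subseteq N\setminus L_a$. No edge joins $D\cap U_a$ to $D\setminus U_a$, and the latter set avoids $L$. By (8) and (9),

$$
\Delta(D)\le\Delta(D_a')+n\gamma .
$$

Thus $g(y^a)-\mu(\sigma^a)\le n\gamma$, which proves (ii).

For (i), note that the sets $U_a\cap L=D_a\cap L$ are nonempty and pairwise disjoint. A node of $L$ therefore lies in at most one $U_a$. Since $U_a$ is connected, a component of $H-L$ can meet it only if that component has a neighbor in $D_a\cap L$. This happens for at most $2w$ indices $a$. $\square$

### 3.4 A Formulation for the Whole Network

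Fix a $\lambda$-layering of $\bar G$ and a rational $\epsilon\in(0,1]$. Set

$$
w=3\lambda+1,\qquad d=4\lambda,\qquad t=6+\lceil6/\epsilon\rceil,\qquad m=2w\big(d+(d+1)t\big).
$$

Call a witness at $i$ *anchored* if it satisfies condition (ii) of Lemma 6 for $g_i$ and $b_i$. For $X\subseteq V$, let $\chi(X)\in\{0,1\}^{V\cup\bar E}$ indicate the nodes of $X$ and the edges with both ends in $X$.

For a shift $s\in\{0,\dots,t-1\}$, close the layers whose indices are congruent to $s$ or $s+1$ modulo $t$. The maximal runs of remaining layers are the *slabs* of that shift. For a slab $U$, let $I_U=\{i:N[i]\cap U\ne\emptyset\}$. Each $N[i]$ lies within three consecutive layers, so it meets at most one slab of a given shift.

**Lemma 7.** *For each slab $U$ there is a family $\mathcal C_U$ of subsets of $U$ with the following properties.*

*(a) Every member has a witness at each $i\in I_U$.*

*(b) Every subset of $U$ that has an anchored witness at each $i\in I_U$ is a member.*

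*(c) The polytope $\operatorname{conv}\chi(\mathcal C_U)$ is the projection of a linear system of size $n^{O(\lambda^4/\epsilon^2)}$. Within this bound, times a polynomial in the input length, one can construct the system and maximize any linear function over $\chi(\mathcal C_U)$.*

*Proof.* Extend $U$ by two layers on each side. The resulting subgraph of $\bar G$ contains $N[i]$ for all $i\in I_U$ and has treewidth at most $\lambda(t+2)$. A tree decomposition of this width can be found in time $n^{O(\lambda t)}$ [2]. Make it rooted and binary, with $J=O(n)$ bags, and put $K=(n+1)J$.

*Removing cancellation.* Fix $i\in I_U$ and an assignment $\sigma$ to at most $4wm$ variables of $N[i]$. Call $\sigma$ admissible if $\beta=b_i-\mu(\sigma)\ge0$, where $\mu$ refers to $g_i$.

Work in the subtree of bags containing $i$, and consider only assignments consistent with $\sigma$. Each monomial of $g_i$, together with $i$, is a clique of $\bar G$, so it can be assigned to a bag of this subtree that contains it. From the leaves upward, let $h_B$ be the sum of the terms assigned to $B$ and the functions $\psi_{B'}$ of its children. Let $\psi_B$ be the minimum of $h_B$ over the variables absent from the parent of $B$. At the top bag, minimize over all remaining variables.

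This is variable elimination, so the top value is $\mu(\sigma)$. The functions $\phi_B=h_B-\psi_B$ are nonnegative and depend only on the variables of $B\cap N[i]$. Telescoping gives

$$
g_i(y)=\mu(\sigma)+\sum_{B\ni i}\phi_B(y)\qquad\text{for every }y\text{ extending }\sigma. \tag{10}
$$

*Rounding.* Let $\kappa_{iB}(y,\sigma)$ be the least nonnegative integer $\kappa$ with $\phi_B(y)\le\kappa\beta/K$, or $\infty$ if there is none. Accept the pair $(y,\sigma)$ if $\sigma$ is admissible, $y$ extends it, and

$$
\sum_{B\ni i}\kappa_{iB}(y,\sigma)\le K. \tag{11}
$$

Let $\mathcal C_U$ consist of the sets $X\subseteq U$ for which each $i\in I_U$ has an accepted pair with $y=1$ on $X\cap N[i]$. By (10), acceptance implies $g_i(y)\le\mu(\sigma)+\beta=b_i$. This proves (a).

For an anchored witness, (7) and (10) give $0\le\sum_B\phi_B(y)\le n\beta/(n+1)$. In particular, its restriction $\sigma$ is admissible. If $\beta=0$, every $\kappa_{iB}$ is zero. If $\beta>0$, their sum is at most $Kn/(n+1)+J=K$. This proves (b).

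*The linear system.* A state of a bag $B$ specifies bits $x_j$ for $j\in B$, with $x_j=0$ outside $U$. For each $i\in B\cap I_U$ it also specifies:

- an admissible assignment $\sigma_i$;
- bits $y_{ij}\ge x_j$ for $j\in B\cap N[i]$, consistent with $\sigma_i$;
- counters in $\{0,\dots,K\}$, namely $z_{iB}$ and one $z_{iB'}$ for each child $B'$ containing $i$, such that $z_{iB}=\kappa_{iB}(y_i,\sigma_i)+\sum_{B'}z_{iB'}$.

Each of these quantities occurs in a connected set of bags. States that agree across adjacent bags therefore define one global assignment. The top counter of $i$ equals the left side of (11), so the $x$-parts of these assignments are exactly the members of $\mathcal C_U$.

Each node of $B$ contributes at most $2(2n+1)^{4wm}2^{|B|}(K+1)^3$ choices. Since $wm=O(\lambda^3/\epsilon)$ and $|B|=O(\lambda/\epsilon)$, a bag has $n^{O(\lambda^4/\epsilon^2)}$ states.

Take as variables a probability distribution on the states of each bag. Require adjacent bags to induce the same joint distribution on their shared quantities. These conditions are linear. Given any solution, sampling conditionally from the root downward produces a random global assignment with those marginals. Every node and edge inside $U$ occurs in a bag, so reading off the expectations of $x_j$ and $x_jx_k$ gives exactly $\operatorname{conv}\chi(\mathcal C_U)$. Dynamic programming over the same states maximizes a linear function. $\square$

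**Theorem 8.** *Consider arbitrary polynomial constraints (2) with $g_i(0)\le b_i$, given with a $\lambda$-layering of their interaction graph. For every rational $\epsilon\in(0,1]$ there is a polytope $Q\supseteq\chi(\mathcal C)$, the projection of a linear system of size $n^{O(\lambda^4/\epsilon^2)}$, such that*

$$
\max_{z\in Q}c^Tz\le(1+\epsilon)\max_{X\in\mathcal C}c^T\chi(X)\qquad\text{for all }c\in\mathbb R_+^{V\cup\bar E}.
$$

*The system can be constructed in time $n^{O(\lambda^4/\epsilon^2)}$ times a polynomial in the input length. In the same time, given rational $c\ge0$, one can find $X\in\mathcal C$ with $(1+\epsilon)c^T\chi(X)\ge\max_{z\in Q}c^Tz$.*

*Proof.* For each shift $s$, let $\mathcal C_s$ consist of the unions of one member of $\mathcal C_U$ from each of its slabs. Each constraint meets at most one slab, and a constraint meeting none has the witness $0$. Hence $\mathcal C_s\subseteq\mathcal C$ by Lemma 7(a). Define

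$$
R=\operatorname{conv}\bigcup_s\chi(\mathcal C_s),\qquad Q=\{z:\ 0\le z\le(1+\epsilon)z'\text{ for some }z'\in R\}.
$$

No edge joins two slabs of one shift, so their systems together describe $\operatorname{conv}\chi(\mathcal C_s)$. To describe $R$, use Balas's construction [6]: give the distributions of shift $s$ total mass $\theta_s\ge0$, require $\sum_s\theta_s=1$, and add the projections. This gives the size bound.

For $c\ge0$ we have $\max_Qc^Tz=(1+\epsilon)\max_Rc^Tz$. The latter maximum is attained by a member of some $\mathcal C_s$, which Lemma 7(c) finds. It remains to prove that $\chi(\mathcal C)\subseteq Q$.

Two consecutive layers induce a graph of treewidth at most $2\lambda$, which has an orientation with out-degrees at most $2\lambda$. Each node belongs to at most two such pairs of layers. Hence $G$ has an orientation with out-degrees at most $d$.

Let $X\in\mathcal C$, and fix a witness at each node $i$. Apply Lemma 6 to it with $H=\bar G[N[i]]$, whose treewidth is at most $3\lambda$. At most $2wd$ of the $m$ resulting vectors change the witness at an out-neighbor of $i$. Choose uniformly among the others. Any given coordinate is then changed with probability at most

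$$
\frac{2w}{m-2wd}=\frac1{(d+1)t}.
$$

The choice at $i$ can change coordinate $j$ only if $i=j$ or $i$ is an out-neighbor of $j$. So the probability that some choice changes $j$ is at most $1/t$, whatever the degree of $j$.

Choose the shift $s$ uniformly as well. Obtain $X'$ from $X$ by deleting the closed layers and every node whose coordinate was changed by some choice. All the chosen vectors are anchored witnesses for $X'$, so $X'\in\mathcal C_s$ by Lemma 7(b).

A node of $X$ is lost with probability at most $3/t$, and an edge inside $X$ with probability at most $6/t$. Therefore the point $\mathbb E\,\chi(X')\in R$ satisfies

$$
\mathbb E\,\chi(X')\ge(1-6/t)\,\chi(X)\ge\frac{\chi(X)}{1+\epsilon}.
$$

Hence $\chi(X)\in Q$. $\square$

### 3.5 Separation and Consequences for Network Response

Every inequality $c^Tz\le c_0$ with $c\ge0$ that is valid for $\chi(\mathcal C)$ holds on $Q$ with right-hand side $(1+\epsilon)c_0$. This includes (3), (6), and inequalities that follow only from the covers of many nodes together.

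The system also separates. For $z^*\ge0$ outside $Q$, linear programming gives an inequality valid for $Q$ and violated by $z^*$. Since $Q$ is down-closed in the nonnegative orthant, its negative coefficients can be replaced by zero. The resulting cut is valid for $\chi(\mathcal C)$, and hence for the original constraints.

**Corollary 9.** *Fix $\epsilon\in(0,1]$ and a minor-closed class $\mathcal G$ that omits some apex graph.*

*(a) For instances of (1) with $\bar G\in\mathcal G$, one can find in polynomial time a response in which every open node meets its probability bound, with utility at least $1/(1+\epsilon)$ times the optimum of (1).*

*(b) Suppose that the events at each node are independent, every $T_i<1$, and each $\mathcal T_i$ is a star centered at a neighbor with largest $q_{ij}$. Then it suffices that $G\in\mathcal G$. In this case the response is feasible for (1), and $Q$ is a relaxation of (1) with gap at most $1+\epsilon$.*

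*Proof.* Part (a) follows from Theorem 8, Section 2.3 and Proposition 1.

For (b), the star is indeed a maximum spanning tree: in any tree rooted at its center, the parent edge of $j$ weighs at most $q_{ij}\max_kq_{ik}$. Take a $\lambda$-layering of $G$ and merge its layers in pairs. Edges of $\bar G$ join nodes at distance at most two in $G$, so they respect the merged layers.

Given $k$ consecutive merged layers, add one original layer on each side, and take a tree decomposition of this part of $G$ of width at most $\lambda(2k+2)$. To each bag, add the centers of its members whenever they lie in this part. The result is still a tree decomposition, because each node is adjacent to its center. It covers all edges of $\bar G$ within the $k$ merged layers and has width at most $2\lambda(2k+2)+1\le9\lambda k$. Thus $\bar G$ has a $9\lambda$-layering. Apply Theorem 8 and Proposition 4(b). $\square$

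## 4 Conclusion

The cover inequalities of the response model form a safe model in their own right, and it can be both less conservative and easier to approximate than the quadratic program. For general polynomial constraints, Theorem 8 and Proposition 3 give a complete classification among minor-closed classes of interaction graphs. Unless P = NP, the cover formulation has a polynomial-time approximation scheme exactly when the class omits some apex graph.

The procedures of Sections 3.1 and 3.2 could be used directly in branch-and-cut. The system of Theorem 8 is far too large for that purpose, and we report no experiments. Whether its exponent can be made linear in $1/\epsilon$ for planar interaction graphs is left open.

## A Proof of Proposition 2

We reduce from Partition [14]. Scale its $k$ positive numbers to $\alpha_1,\dots,\alpha_k$ with total $1/2$. The question is whether some subset has total $1/4$.

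Create nodes $h,c,v,v'$, nodes $e_0,\dots,e_k$, items $1,\dots,k$, and a set $\Lambda$ of $2k+6$ further nodes. Then $|\Lambda|>n/2$. Join:

- $h$ to $c$ and to all of $\Lambda$;
- $c$ to $v$, $v'$, all $e_j$, and all of $\Lambda$;
- $v$ to all $e_j$ and all items;
- $v'$ to all items.

Edges between $h$ and $\Lambda$ have utility one, and all others have utility zero. Events not specified below are empty, and each tree is completed by edges of weight zero. Thus only the following four constraints matter.

1. At $h$, all neighbors share one event of probability $1/2$. The tree is the star centered at $c$, and $T_h=1/2$.
2. At $c$, all neighbors share one event of probability $1/2$. The tree is the path $h,v,v',e_0,\dots,e_k$ with all of $\Lambda$ attached to $e_k$, and $T_c=1/2$.
3. At $v'$, the items have pairwise disjoint events $A_j$ of probability $\alpha_j$, and $T_{v'}=1/4$.
4. At $v$, item $j$ has event $A_j$ and node $e_j$ has event $A_j\cup A_{j+1}$, where $A_0=A_{k+1}=\emptyset$. The tree contains the path $e_0,1,e_1,\dots,k,e_k$, and $T_v=3/4$.

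These are maximum spanning trees. In the first three cases all pair weights are equal. In the fourth, the pairs of positive weight form the triangles $\{e_{j-1},j,e_j\}$, each with three edges of weight $\alpha_j$, and the path uses two edges of each.

At $h$ and $c$, the function $f_i$ is half the number of components that the open neighbors induce in the tree. If such a node is open, its open neighbors must therefore be connected in its tree.

Suppose a feasible solution has utility at least two. Then $h$ and two nodes of $\Lambda$ are open. The first constraint forces $c$ open, and the second then forces $v$, $v'$ and all $e_j$ open. Let $I$ be the set of open items. The last two constraints read $\alpha(I)\le1/4$ and $1-\alpha(I)\le3/4$, so $I$ solves Partition.

Conversely, given a solution $I$, opening $I$ and all nonitems is feasible and has utility $|\Lambda|$. The optimum of (1) is thus $|\Lambda|$ for yes-instances and one for no-instances.

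Deleting $h,c,v,v'$ from $\bar G$ leaves a chain of triangles with pendant nodes, which has treewidth two. Hence $\bar G$ has treewidth at most six. Finally, $\{h\}\cup\Lambda$ always belongs to $\mathcal C$, because its witness at $h$ may include $c$. No-instances therefore prove the second claim. $\square$

## B Proof of Proposition 3

It is NP-hard to decide whether a planar graph $H$ has an independent set of size $k$ [14]. Let $G$ be the star with center $i$ and leaves $V(H)\cup\{z\}$. Give the edge $\{i,z\}$ utility one and all other edges utility zero. The only nontrivial constraint is

$$
kx_i-\sum_{j\in V(H)}x_j+\sum_{\{j,l\}\in E(H)}x_jx_l\le0 .
$$

Deleting $i$ from $\bar G$ leaves a planar graph.

The maximum of $|Y|-|E(H[Y])|$ over $Y\subseteq V(H)$ is the independence number of $H$, since deleting an endpoint of an induced edge never lowers this quantity. Hence $\{i,z\}$ has a witness at $i$ exactly when $H$ has an independent set of size $k$. As $\mathcal C$ is closed under subsets, this holds exactly when some member of $\mathcal C$ has positive utility. $\square$

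## References

[1] S. Ahmadian and Z. Friggstad. Further approximations for demand matching: matroid constraints and minor-closed graphs. arXiv:1705.10396, 2017.

[2] S. Arnborg, D.G. Corneil, and A. Proskurowski. Complexity of finding embeddings in a $k$-tree. *SIAM Journal on Algebraic and Discrete Methods*, 8, 1987.

[3] A. Atamtürk and V. Narayanan. The submodular knapsack polytope. *Discrete Optimization*, 6, 2009.

[4] B.S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41, 1994.

[5] E. Balas. Facets of the knapsack polytope. *Mathematical Programming*, 8, 1975.

[6] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 1998.

[7] E. Balas and J.B. Mazzola. Nonlinear 0–1 programming: I. Linearization techniques. *Mathematical Programming*, 30, 1984.

[8] D. Bienstock. Approximate formulations for 0-1 knapsack sets. *Operations Research Letters*, 36, 2008.

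[9] D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM Journal on Optimization*, 28, 2018.

[10] Y. Crama, P. Hansen, and B. Jaumard. The basic algorithm for pseudo-Boolean programming revisited. *Discrete Applied Mathematics*, 29, 1990.

[11] E.D. Demaine and M. Hajiaghayi. Equivalence of local treewidth and linear local treewidth and its algorithmic applications. In *SODA*, 2004.

[12] Z. Dvořák and A. Lahiri. Approximation schemes for bounded distance problems on fractionally treewidth-fragile graphs. In *ESA*, 2021.

[13] F.V. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh. Planar F-deletion: approximation, kernelization and optimal FPT algorithms. In *FOCS*, 2012.

[14] M.R. Garey and D.S. Johnson. *Computers and Intractability*. Freeman, 1979.

[15] N. Goldberg, S. Leyffer, and I. Safro. Optimal response to epidemics and cyber attacks in networks. Version of May 13, 2015.

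[16] F. Grandoni and R. Zenklusen. Approximation schemes for multi-budgeted independence systems. In *ESA*, 2010.

[17] D. Hunter. An upper bound for the probability of a union. *Journal of Applied Probability*, 13, 1976.

[18] P. Kolman and M. Koutecký. Extended formulation for CSP that is compact for instances of bounded treewidth. *Electronic Journal of Combinatorics*, 22, 2015.

[19] M.W. Padberg. A note on zero-one programming. *Operations Research*, 23, 1975.

[20] D. Pritchard. An LP with integrality gap $1+\epsilon$ for multidimensional knapsack. arXiv:1005.3324, 2010.

[21] N. Robertson and P.D. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41, 1986.

[22] E. Zemel. Easily computable facets of the knapsack polytope. *Mathematics of Operations Research*, 14, 1989.
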